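\documentclass[11pt]{article}
\usepackage[margin=24mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\cA}{\mathcal{A}}

\title{\bf A short convergence proof for a moving ball method for pseudo-monotone variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorem of Singh and Chandok for a projection and contraction method in which the feasible set is replaced by a moving ball inside it. We observe that, up to a scalar factor, the projection onto the ball satisfies the usual three-point inequality at every feasible point, whether or not that point lies in the ball. This one inequality shows both that the iterates are Fej\'er monotone and that their cluster points are solutions. The hypotheses and parameter ranges are unchanged. The argument also closes a gap in the original proof, whose main estimate omits the factor and fails in a two-dimensional example.
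\end{abstract}

\section{Introduction}

Given a non-empty closed convex set $\fC\subseteq\R^m$ and a mapping $\cA:\R^m\to\R^m$, the variational inequality problem asks for a point $x\in\fC$ with
\begin{equation}\label{vip}
\langle \cA(x),z-x\rangle\ge 0\qquad\text{for all } z\in\fC.
\end{equation}
We write $VI(\fC,\cA)$ for the set of such points.

The extragradient method of Korpelevich \cite{K} solves monotone Lipschitz problems at the price of two projections onto $\fC$ per iteration. Projection and contraction methods, for which see He \cite{H} and Cai, Gu and He \cite{CGH}, compute the length of the second step from the outcome of the first. When $\fC$ is a level set of a smooth convex function, a projection onto $\fC$ is itself a nonlinear program. The moving balls of Auslender, Shefi and Teboulle \cite{AST} offer a substitute: they lie inside $\fC$, and one can project onto them in closed form. Zhang, Feng and He \cite{ZFH} and Feng, Zhang and He \cite{FZH} applied these balls to pseudo-monotone problems, with step sizes tied to the Lipschitz constant of $\cA$. (We rely on \cite{SC} for the description of these two methods.)

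Singh and Chandok \cite{SC} combined moving balls with a projection and contraction step and a line search. Their main result \cite[Theorem 3.2]{SC} states that the iterates converge to a solution. Their argument, the only one we know for this algorithm, has two parts. The first derives a descent estimate by testing the projection inequality for the ball at a solution. A solution need not belong to the ball, however, and the resulting estimate \cite[Lemma 3.2]{SC} is false in general; see Example \ref{ex}. The second part identifies a cluster point. It introduces an auxiliary sequence of radial ratios, extracts limits of these ratios and of the step sizes, separates two cases according to whether the projection is active, and invokes a characterization of solutions due to He and Xu \cite{HX}.

We prove the theorem as stated by applying a single inequality, Lemma \ref{key}, to each of the two projections in the algorithm. For the second projection, it gives a correct descent estimate through the classical contraction computation of \cite{CGH}, which is also used in \cite{SC}. For the first projection, it becomes \eqref{vip} in the limit, so the auxiliary sequence, the case distinction and the result of \cite{HX} are not needed. The factor in the lemma comes from the Lagrange multiplier of the ball constraint. Weighting estimates by the multipliers of the subproblems is a known device for moving balls in convex minimization; see Bolte, Chen and Pauwels \cite{BCP}. For a single ball, the factor and a bound on it can be read off directly, with no duality theory.

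Section 2 fixes notation and recalls the moving ball. Section 3 contains the algorithm and the proof. Section 4 works out an example showing that the factor cannot be dropped.

\section{Preliminaries}

\begin{definition}
A mapping $\cA:\R^m\to\R^m$ is called
\begin{enumerate}
\item[(i)] \emph{$L$-Lipschitz on $\fC$}, where $L>0$, if $\|\cA(x)-\cA(y)\|\le L\|x-y\|$ for all $x,y\in\fC$;
\item[(ii)] \emph{pseudo-monotone on $\fC$} if $\langle\cA(y),y-x\rangle\ge0$ whenever $x,y\in\fC$ and $\langle\cA(x),y-x\rangle\ge0$.
\end{enumerate}
\end{definition}

We use two textbook facts \cite{BC}. First, the metric projection $P_K$ onto a non-empty closed convex set $K$ satisfies
\begin{equation}\label{proj}
\langle w-P_K(w),\,z-P_K(w)\rangle\le0\qquad(w\in\R^m,\ z\in K).
\end{equation}
Second, if $f:\R^m\to\R$ is convex with $L_f$-Lipschitz gradient, then its linearization $\ell_x(z)=f(x)+\langle\nabla f(x),z-x\rangle$ satisfies
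\begin{equation}\label{sandwich}
\ell_x(z)\le f(z)\le \ell_x(z)+\frac{L_f}{2}\|z-x\|^2\qquad(x,z\in\R^m).
\end{equation}

For such an $f$, let $\fC=\{x:f(x)\le0\}$. The \emph{moving ball} $\fB(x)$ at $x\in\fC$ is the closed ball with center and radius
\[
c(x)=x-\frac{\nabla f(x)}{L_f},\qquad
r(x)=\sqrt{\frac{\|\nabla f(x)\|^2}{L_f^2}-\frac{2f(x)}{L_f}}.
\]
Expanding the square gives
\begin{equation}\label{power}
\|z-c(x)\|^2-r(x)^2=\|z-x\|^2+\frac{2}{L_f}\,\ell_x(z).
\end{equation}
The right side is non-positive at $z=x$, and it is always at least $2f(z)/L_f$ by \eqref{sandwich}. Hence, as in \cite{AST},
\[
x\in\fB(x)\subseteq\fC.
\]
The function $r$ is continuous on $\fC$. It is also positive, provided that $f$ takes a negative value: $r(x)=0$ would force $f(x)=0$ and $\nabla f(x)=0$, and then $f\ge\ell_x=0$ everywhere.

\section{Main Results}

Throughout this section we work under the assumptions of \cite{SC}:
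\begin{enumerate}
\item[(A1)] $\fC=\{x\in\R^m:f(x)\le0\}$ for a differentiable convex function $f:\R^m\to\R$ with $L_f$-Lipschitz gradient, $L_f>0$.
\item[(A2)] On $\fC$, the mapping $\cA$ is pseudo-monotone and $L$-Lipschitz.
\item[(A3)] $VI(\fC,\cA)\ne\emptyset$.
\item[(A4)] $f$ takes a negative value (Slater's condition).
\end{enumerate}

\medskip
\hrule\smallskip
\noindent\textbf{Algorithm 1} (Singh and Chandok \cite[Algorithm 3.1]{SC})
\smallskip\hrule\medskip

\noindent\textbf{Initialization.} Fix $\mu,\delta\in(0,1)$, $\sigma>0$, $\gamma\in(0,2)$ and $x_1\in\fC$.

\smallskip
\noindent\textbf{Step 1.} Let $\lambda_n$ be the first of the numbers $\sigma,\sigma\delta,\sigma\delta^2,\dots$ for which the point
$y_n=P_{\fB(x_n)}(x_n-\lambda_n\cA(x_n))$ satisfies
\begin{equation}\label{ls}
\lambda_n\|\cA(x_n)-\cA(y_n)\|\le\mu\|x_n-y_n\|.
\end{equation}
Stop if $y_n=x_n$.

\smallskip
\noindent\textbf{Step 2.} Put
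\begin{gather*}
e_n=x_n-y_n,\qquad d_n=e_n-\lambda_n(\cA(x_n)-\cA(y_n)),\qquad \rho_n=\frac{\langle e_n,d_n\rangle}{\|d_n\|^2},\\
x_{n+1}=P_{\fB(x_n)}(x_n-\gamma\rho_n\lambda_n\cA(y_n)),
\end{gather*}
and return to Step 1 with $n+1$ in place of $n$.
\medskip\hrule\medskip

\begin{remark}\label{rem}
The algorithm is well defined, and its step sizes obey the following bounds.
\begin{enumerate}
\item[(a)] All iterates and trial points lie in $\fC$, so every trial step of size at most $\mu/L$ passes \eqref{ls}. Thus $\min\{\sigma,\delta\mu/L\}\le\lambda_n\le\sigma$.
\item[(b)] In Step 2 we have $e_n\neq0$, and \eqref{ls} reads $\|e_n-d_n\|\le\mu\|e_n\|$. Hence $\langle e_n,d_n\rangle>0$ and $\|d_n\|\ge(1-\mu)\|e_n\|$, which gives $0<\rho_n\le1/(1-\mu)$. Since $\rho_nd_n$ is the point of the line $\R d_n$ nearest to $e_n$,
\[
\|\rho_nd_n\|^2=\|e_n\|^2-\|e_n-\rho_nd_n\|^2\ge\|e_n\|^2-\|e_n-d_n\|^2\ge(1-\mu^2)\|e_n\|^2.
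\]
\end{enumerate}
\end{remark}

For $z\in\fB(x)$ and $\kappa=1$, the next inequality is a restatement of \eqref{proj}. Allowing a larger $\kappa$ makes it valid on all of $\fC$.

\begin{lemma}\label{key}
Let $x\in\fC$, $v\in\R^m$ and $p=P_{\fB(x)}(x-v)$. There is a number $\kappa$ with $1\le\kappa\le1+\|v\|/r(x)$ such that
\[
\|x-p\|^2+2\langle v,p-z\rangle\le\kappa\big(\|x-z\|^2-\|p-z\|^2\big)\qquad\text{for all }z\in\fC.
\]
\end{lemma}

\begin{proof}
Write $c=c(x)$, $r=r(x)$ and $s=\|x-v-p\|/r$. Since $x\in\fB(x)$, we have $s\le\|v\|/r$. Projection onto a ball is radial, so $x-v-p=s(p-c)$, and $\|p-c\|=r$ unless $s=0$. With $D=\|x-z\|^2-\|p-z\|^2$, it follows that
\begin{align*}
\|x-p\|^2+2\langle v,p-z\rangle-D
&=2\langle x-v-p,z-p\rangle=2s\langle p-c,z-p\rangle\\
&=s\big(\|z-c\|^2-r^2-\|z-p\|^2\big)\le sD.
\end{align*}
The last step uses \eqref{power} and $\ell_x(z)\le f(z)\le0$. Take $\kappa=1+s$.
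\end{proof}

\begin{theorem}\label{main}
Assume (A1)--(A4). Then Algorithm 1 either stops at a point of $VI(\fC,\cA)$ or generates a sequence $\{x_n\}$ converging to a point of $VI(\fC,\cA)$.
\end{theorem}

\begin{proof}
Let $\kappa_n'$ and $\kappa_n$ be the factors that Lemma \ref{key} assigns to the projections defining $y_n$ and $x_{n+1}$, respectively. For the first projection, the lemma gives
\begin{equation}\label{first}
\langle\cA(x_n),y_n-z\rangle\le\frac{\kappa_n'}{2\lambda_n}\big(\|x_n-z\|^2-\|y_n-z\|^2\big)\qquad\text{for all }z\in\fC.
\end{equation}
If $y_n=x_n$, this says that $x_n$ is a solution. Suppose from now on that the algorithm never stops.

Let $x^*\in VI(\fC,\cA)$. Pseudo-monotonicity gives $\langle\cA(y_n),y_n-x^*\rangle\ge0$. Since $x_{n+1}\in\fB(x_n)$ and $x_n-\lambda_n\cA(x_n)-y_n=d_n-\lambda_n\cA(y_n)$, inequality \eqref{proj} gives $\langle d_n-\lambda_n\cA(y_n),x_{n+1}-y_n\rangle\le0$. Together these yield
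\[
\lambda_n\langle\cA(y_n),x_{n+1}-x^*\rangle\ge\langle d_n,x_{n+1}-y_n\rangle=\rho_n\|d_n\|^2-\langle d_n,x_n-x_{n+1}\rangle.
\]
Now apply the lemma to the second projection, with $v=\gamma\rho_n\lambda_n\cA(y_n)$ and $z=x^*$, and use Remark \ref{rem}(b):
\begin{align}
\kappa_n\big(\|x_n-x^*\|^2-\|x_{n+1}-x^*\|^2\big)
&\ge\|x_n-x_{n+1}\|^2-2\gamma\rho_n\langle d_n,x_n-x_{n+1}\rangle+2\gamma\|\rho_nd_n\|^2\notag\\
&=\|x_n-x_{n+1}-\gamma\rho_nd_n\|^2+\gamma(2-\gamma)\|\rho_nd_n\|^2\label{sharp}\\
&\ge\gamma(2-\gamma)(1-\mu^2)\|x_n-y_n\|^2.\label{second}
\end{align}

Thus $\|x_n-x^*\|$ is non-increasing, and hence convergent, for every solution $x^*$. By (A3), the points $x_n$ stay in a compact subset of $\fC$, on which $r$ lies between two positive constants. As $\|x_n-y_n\|\le2r(x_n)$, the sequence $\{y_n\}$ is bounded, and so are $\{\cA(x_n)\}$ and $\{\cA(y_n)\}$. By Remark \ref{rem} and the bound in Lemma \ref{key}, the factors $\kappa_n$ and $\kappa_n'$ are therefore bounded. Now \eqref{second} gives $x_n-y_n\to0$.

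Choose a subsequence $x_{n_j}\to\bar x\in\fC$. Then $y_{n_j}\to\bar x$ as well. Since $\kappa'_n/\lambda_n$ is bounded, passing to the limit in \eqref{first} gives $\langle\cA(\bar x),\bar x-z\rangle\le0$ for all $z\in\fC$. So $\bar x$ is a solution. Consequently $\|x_n-\bar x\|$ is non-increasing, and as it tends to $0$ along a subsequence, $x_n\to\bar x$.
\end{proof}

\section{Numerical Example}

Lemma 3.2 of \cite{SC} asserts the estimate \eqref{sharp} with $\kappa_n$ replaced by $1$. One iteration, computed exactly, shows that the factor is needed.

\begin{example}\label{ex}
On $\R^2$, let
\[
f(a,b)=\tfrac12\,b(b-2),\qquad \cA(a,b)=(b,-a).
\]
Then $\fC=\R\times[0,2]$, $L_f=1$ and $f(0,1)<0$. The mapping $\cA$ is a skew-symmetric linear isometry, hence pseudo-monotone and $1$-Lipschitz, and $x^*=(0,0)$ is a solution. So (A1)--(A4) hold.

Take $\sigma=\mu=\delta=\frac12$, $\gamma=\frac54$ and $x_1=(4,0)$. The ball $\fB(x_1)$ is the unit disc centered at $(4,1)$, which does not contain $x^*$. The first trial step is accepted, and
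\[
\lambda_1=\tfrac12,\quad y_1=(4,2),\quad d_1=(1,-2),\quad\rho_1=\tfrac45,\quad
x_2=P_{\fB(x_1)}(3,2)=\Big(4-\tfrac1{\sqrt2},\,1+\tfrac1{\sqrt2}\Big).
\]
Therefore
\begin{align*}
\|x_1-x^*\|^2-\|x_2-x^*\|^2&=3\sqrt2-2\approx2.24,\\
\|x_1-x_2-\gamma\rho_1d_1\|^2+\gamma(2-\gamma)\|\rho_1d_1\|^2&=(\sqrt2-1)^2+3=6-2\sqrt2\approx3.17.
\end{align*}
The first number is smaller than the second, so the estimate without the factor fails. The proof of Lemma \ref{key} gives $\kappa_1=\sqrt2$, and $\sqrt2\,(3\sqrt2-2)=6-2\sqrt2$. Thus the estimate \eqref{sharp} holds here with equality.
\end{example}

\section{Conclusion}

The convergence theorem of Singh and Chandok holds under its original hypotheses, although the descent estimate behind it needs an extra factor. Lemma \ref{key} supplies that factor and also identifies the limit, so no separate analysis of the boundary of $\fC$ is required. Pseudo-monotonicity enters only through the inequality $\langle\cA(y),y-x^*\rangle\ge0$ for $y\in\fC$ and $x^*\in VI(\fC,\cA)$, and Theorem \ref{main} remains true with this weaker condition in its place.

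\end{document}
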